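# The Locality Thresholds of Monotone DNFs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A membership query is *$q$-local* if it lies within Hamming distance $q$ of a training example. Bary-Weisberg, Daniely and Shalev-Shwartz showed that $n^{0.99}$-local queries cannot help to learn DNFs or automata under arbitrary distributions. We ask how far such lower bounds can be pushed for a class that unrestricted queries do learn, and answer for Valiant's class of monotone DNFs.

The answer depends on the size of the formula, in steps. Let $\theta_0=0$ and $\theta_L=L/(L+1)^{1+1/L}$ for integers $L\ge1$. For $L<c<L+1$, we learn monotone DNFs with $n^c$ terms in polynomial time using $(\theta_L+\delta)n$-local queries, for every $\delta>0$. We then show that $(\theta_L-\delta)n$-local queries do not suffice, assuming that secure signatures exist and that $\log n$-juntas cannot be learned in time $n^{o(\log n)}$. The thresholds $0,\ 1/4,\ 0.385,\ 0.472,\dots$ tend to $1$. Under these assumptions, therefore, even $0.99n$-local queries cannot replace the queries of Valiant's algorithm.

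## 1 Introduction

Suppose that a meal causes an allergic reaction, and that some combination of its ingredients is to blame. One can find the combination by leaving out one ingredient at a time, restoring it only if the reaction disappears. This is how Valiant [20] learns monotone DNFs with membership queries. The procedure starts from a natural example, but it ends with an almost empty plate.

Awasthi, Feldman and Kanade [6] introduced *local* queries to exclude such unnatural questions: every query must be close to a training example. Bary-Weisberg, Daniely and Shalev-Shwartz [7] studied this model in the distribution free setting. They showed that $1$-local queries suffice for DNFs with *evident examples*, which expose a single term to single coordinate flips. Without such a promise, they showed that even radius $n^{1-\epsilon}$ is useless for DNFs, automata and other classes.

This leaves open queries that alter a constant fraction of an example. We determine the fraction needed for monotone DNFs. For an integer $L\ge0$, put
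$$\theta_L=\max_{0\le p\le1}\,(p-p^{L+1}).$$
Thus $\theta_0=0$, and $\theta_L=L/(L+1)^{1+1/L}$ for $L\ge1$.

- **An algorithm.** If $c<L+1$, monotone DNFs with $n^c$ terms are learnable in polynomial time, under every distribution, with $(\theta_L+\delta)n$-local queries (Theorem 4.1).
- **A matching lower bound.** If $c>L$, a learner with $(\theta_L-\delta)n$-local queries would yield an $n^{O(\log n/\log\log n)}$-time query algorithm for general DNFs of width $\log n$ and size $n^2$ (Theorem 5.1). This reduction is unconditional. Given secure signatures, it yields a PAC algorithm for $\log n$-juntas with the same running time.
- **Consequences.** Under the resulting hardness assumptions, the critical radius is as in the table below. In particular, no radius $(1-\delta)n$ suffices for all poly-sized monotone DNFs, while every radius $n-o(n)$ does.

| $n^c$ terms | $c<1$ | $1<c<2$ | $2<c<3$ | $3<c<4$ | large $c$ |
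|---|---|---|---|---|---|
| critical radius, divided by $n$ | $0$ | $1/4$ | $2/3^{3/2}$ | $3/4^{4/3}$ | $1-\Theta(\frac{\log c}{c})$ |

In PAC learning, dummy variables make all size exponents $c$ equivalent. With local queries they are not equivalent. Roughly, each factor of $n$ in the size forces the learner to intersect its query with one more example, and intersecting a random set of density $p$ with $L$ others moves it by $(p-p^{L+1})n$.

## 2 Previous Work

**Membership Queries.** Monotone DNFs [20, 3] and Horn CNFs [4] are learnable with unrestricted queries. Without queries, monotone DNFs are as hard as general DNFs [14]. Angluin and Kharitonov [5] used signatures to show that queries do not help with general DNFs. That result cannot apply to the monotone case, but we use its argument in the last step of our lower bound.

**Local Membership Queries.** Awasthi et al. [6] gave algorithms of logarithmic radius for smooth distributions. They also separated consecutive radii, using classes built for that purpose from cryptographic primitives. Gourdeau et al. [12] considered local queries in robust learning. The closest work is [7]. We follow its strategy of encoding the examples so that the reduction can answer local queries. Its encodings replicate coordinates, and so have vanishing relative distance. We know of no earlier determination of the radius needed for monotone DNFs under arbitrary distributions.

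**Juntas.** The best known algorithms for $k$-juntas take time $n^{\Omega(k)}$, even under the uniform distribution [15, 19]. A large improvement for $k=\log n$ is also treated as unlikely in [7]. Vardi [21] derives superpolynomial hardness from subexponential LWE. We do not claim that his result implies the quantitative assumption used here.

**Techniques.** The random deletions that begin our algorithm are in the spirit of the walks and "stems" of Alman et al. [1, 2]. Lemma 4.2 is a density increment argument, whose conclusion resembles resilience [17]. The lower bound uses local correction of polynomials along lines [8], decoding with a few bits of advice [18, 13], and biased long codes, as in the hardness of hypergraph vertex cover [9]. We prove the versions we need.

## 3 Setting

We identify $\{0,1\}^n$ with the subsets of $[n]$. A monotone DNF $f$ is a family of sets, called terms. A set $X$ is *positive*, meaning $f(X)=1$, if it contains a term, and is *negative* otherwise. We write $\mathrm{MDNF}_c$ for the monotone DNFs with at most $n^c$ terms. The *density* of a subset is its size divided by the size of the ground set.

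**Definition 3.1** ([7]). An algorithm *learns a class with $q$-local queries* if the following holds for every target $f$ in the class, every distribution $\mathcal D$ and every $\epsilon>0$. Given $m\ge\mathrm{poly}(n,1/\epsilon)$ labelled examples from $\mathcal D$, it queries $f$ only within distance $q$ of these examples. With probability at least $3/4$, it returns $\hat h$ with $\Pr_{x\sim\mathcal D}(\hat h(x)\ne f(x))<\epsilon$. Both the algorithm and $\hat h$ run in time $\mathrm{poly}(m,n)$.

Throughout, $L,c,\delta$ are constants, on which asymptotic notation may depend, and $n$ is large. The following assumptions are used only in Corollaries 5.5 and 5.6.

**Assumption J.** Functions of at most $\log n$ out of $n$ variables cannot be learned from random examples in time $n^{o(\log n)}$, under all distributions, to error $1/n$ with probability $2/3$.

**Assumption S.** There is a polynomial time signature scheme for $n$-bit messages, with deterministic signing and verification, that is secure in the following sense. For large $n$, no circuit of size $n^{\log n}$, given the public key and a signing oracle, signs a new message with probability above $1/100$.

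Assumption S follows from subexponentially hard one-way functions by the standard constructions [16, 11].

## 4 Learning Monotone DNFs with Local Queries

**Theorem 4.1.** *Let $L\ge0$ be an integer, $0<c<L+1$ and $\delta>0$. Then $\mathrm{MDNF}_c$ is learnable with $(\theta_L+\delta)n$-local queries.*

**Idea.** For a positive set $X$, define
$$\mathrm{core}(X)=\{i\in X: f(X\setminus\{i\})=0\}.$$
This is the intersection of the terms inside $X$. For an evident example it is a whole term, but in general it may be empty. We shrink a positive example until few negative examples contain its core.

If we can find a small set whose removal makes $X$ negative, we can enlarge the core at little cost in distance. Otherwise we intersect $X$ with a negative example, and find many disjoint ways to make it positive again. One of them reduces the number of remaining terms by a factor close to $n$. After $L$ such long steps only $o(n)$ terms remain, and then a small set can always be found.

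Assume $\delta<1$ is rational. Set $s=\lfloor n^c\rfloor$ and $\tau=\delta/(L+4)$, and let $S$ be the training set.

### 4.1 Typical sequences

We first arrange that examples intersect as independent random sets do. Write $\langle u,v\rangle=\frac1n\sum_iu_iv_i$, with associated norm $\|\cdot\|$. Products and powers of vectors are coordinatewise. Given $p\in[0,1]^n$, call a sequence $(a_1,\dots,a_j)$ of points of $S$ *typical* if
$$\Big|\Big\langle p^e,\prod_{i\in J}a_i\Big\rangle-\langle p^{e+|J|},\mathbf 1\rangle\Big|\le|J|\tau$$
for all $J\subseteq[j]$ and integers $e\ge0$ with $e+|J|\le L+1$. Take $e=0$, and note that every coordinate of $p-p^{|J|}$ is at most $\theta_L$. It follows that a typical sequence satisfies
$$\Big|a_k\setminus\bigcap_{i\in J}a_i\Big|\le(\theta_L+(L+2)\tau)n\qquad\text{whenever }k\in J,\ |J|\le L+1.\tag{1}$$

**Lemma 4.2.** *Given a distribution $\mathcal P$ on $S$, one can find in polynomial time a vector $p$ and an intersection $Q$ of $O(1)$ halfspaces, with $\mathcal P(Q)\ge n^{-O(1)}$, such that the following holds. Every typical sequence of length at most $L+1$ remains typical with probability at least $1-\frac1{12s}$ when a point $a\sim\mathcal P|Q$ is appended.*

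**Proof.** Let $C_L=2^{L+2}(L+1)$ and $\beta=1/(12sC_L)$. Start with $Q_0=\{0,1\}^n$. Given $Q_k$, let $p$ be the mean of $\mathcal P|Q_k$, and put
$$Q=\{a\in Q_k:\langle p,a-p\rangle\ge-\tau^2/4\}.$$
Under $\mathcal P|Q_k$, the variable $\langle p,a-p\rangle$ has mean $0$ and is at most $1$. Hence $\mathcal P(Q)\ge\frac{\tau^2}5\mathcal P(Q_k)$.

Go over the polynomially many vectors $u=\pm p^ea_1\cdots a_j$ with $a_i\in S$ and $e+j\le L$. If some set $\{a\in Q:\langle u,a-p\rangle>\tau\}$ has probability above $\beta$ under $\mathcal P|Q$, call it $Q_{k+1}$ and continue. Otherwise output $p$ and $Q$.

If we continue, the next mean $p'$ satisfies $\|p'-p\|\ge\langle u,p'-p\rangle>\tau$ and $\langle p,p'-p\rangle\ge-\tau^2/4$. Thus $\|p'\|^2\ge\|p\|^2+\tau^2/2$. We therefore continue at most $2/\tau^2$ times. So $Q$ is an intersection of $O(1)$ halfspaces, and $\mathcal P(Q)\ge(\beta\tau^2/5)^{1+2/\tau^2}$.

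Now fix a typical sequence of length at most $L+1$. There are at most $C_L/2$ vectors $u=p^e\prod_{i\in J}a_i$ with $e+|J|\le L$. With probability at least $1-C_L\beta$, all of them satisfy $|\langle u,a\rangle-\langle u,p\rangle|\le\tau$. By typicality, $\langle u,p\rangle$ is within $|J|\tau$ of $\langle p^{e+|J|+1},\mathbf 1\rangle$. These two estimates give every condition that involves $a$. $\square$

### 4.2 An algorithm

Put $K=\lceil n^{c/(L+1)}\rceil$ and $W=\lceil\ln(2s)/\tau\rceil$. Then $s\le K^{L+1}$ and $KW^2=o(n)$. Split $[n]$ into $\lceil W/\tau\rceil$ nearly equal blocks, and call a union of $W$ blocks a *patch*. There are at most $2^{\lceil W/\tau\rceil}=n^{O(1)}$ patches. Each has at most $\tau n+W$ elements, and every set of size at most $W$ lies in one.

Suppose $M$ is negative, $R$ is disjoint from $M$, and $M\cup R$ is positive. Let $\mathrm{Min}(M,R)$ be a minimal $D\subseteq R$ for which $M\cup D$ is positive. Greedy deletion finds it, querying only sets between $M$ and $M\cup R$. By minimality,
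$$D\neq\emptyset,\quad\text{and every term }T\subseteq M\cup D\text{ has }T\setminus M=D.\tag{2}$$

**Algorithm 1.** *Input:* a positive $x\in S$ such that the sequence $(x)$ is typical.

1. Set $X=x$, $Y=[n]$ and $j=0$. Repeat $\lceil\tau n\rceil$ times: delete from $X$ a uniformly random element of $X\setminus\mathrm{core}(X)$, if there is one.
2. Repeat for $W+1$ rounds:
   - **(a)** Find a negative $y\in S$ such that $y\supseteq\mathrm{core}(X)$ and $(x,y_1,\dots,y_j,y)$ is typical. If there is none, **return** $\mathrm{core}(X)$. Otherwise set $H=\emptyset$.
   - **(b)** If $j<L$: for $i=1,\dots,K$, as long as $X\setminus H$ is positive, compute $D_i=\mathrm{Min}(X\cap y,\ X\setminus(y\cup H))$ and add its elements to $H$. If all $K$ sets were found, take a *long step*: choose $i\in[K]$ uniformly, set $X\leftarrow(X\cap y)\cup D_i$ and $Y\leftarrow(Y\cap y)\cup D_i$, put $y_{j+1}=y$, increase $j$, and go to the next round.
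   - **(c)** If $j=L$: while $X\setminus H$ is positive, search for a patch $R$ such that $(Y\cap y)\cup R'$ is positive, where $R'=(R\cap X)\setminus(y\cup H)$, and add one element of $\mathrm{Min}(Y\cap y,R')$ to $H$.
   - **(d)** Now $X\setminus H$ is negative. Take a *short step*: $X\leftarrow(X\setminus H)\cup\mathrm{Min}(X\setminus H,H)$.

The algorithm aborts as soon as $|H|>KW$, a search for a patch fails, or the rounds run out.

The set $X$ stays positive and only shrinks, so its core only grows. Within a round, $H\subseteq X\setminus y$.

**Claim 1.** *All queries of Algorithm 1 are $(\theta_L+\delta)n$-local.*

**Proof.** Let $\Delta$ consist of the elements removed from $X$ in step 1 and in short steps. Then $|\Delta|\le\lceil\tau n\rceil+(W+1)KW=\tau n+o(n)$. By induction,
$$(x\cap y_1\cap\dots\cap y_j)\setminus\Delta\ \subseteq\ X\ \subseteq\ x\cap Y,\qquad y_1\cap\dots\cap y_j\subseteq Y.$$

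The patch searches and the calls to Min in (c) query sets between $Y\cap y$ and $y\cup R$. Apply (1) to $y_1,\dots,y_L,y$. It shows that these queries are within $(\theta_L+(L+3)\tau)n+W$ of $y$.

Every other query is a subset of $x$. Apart from $\Delta\cup H$ and at most one more element, it contains the intersection of $x$ with at most $L$ other members of a typical sequence. These members are $y_1,\dots,y_j,y$ in (b), and $y_1,\dots,y_j$ elsewhere. By (1), the query is within $(\theta_L+(L+3)\tau)n+o(n)$ of $x$. Since $\delta=(L+4)\tau$, the claim follows. $\square$

**Claim 2.** *With probability at least $\frac12K^{-L}$, Algorithm 1 does not abort.*

**Proof.** Call a term $T$ *loose* if $T\subseteq X$ and $|T\setminus\mathrm{core}(X)|>W$. A term that is not loose never becomes loose. While $T$ is loose, each deletion in step 1 hits it with probability at least $W/n$. Hence some term is loose after step 1 with probability at most $se^{-\tau W}\le1/2$. Assume that none is.

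Consider a long step. Since $y$ is negative, every term $T\subseteq(Y\cap y)\cup D_i$ has $\emptyset\ne T\setminus y\subseteq D_i$. The $D_i$ are disjoint, so no term lies in two of the sets $(Y\cap y)\cup D_i$. These are subsets of $Y$, so one of them contains at most a $1/K$ fraction of the terms inside $Y$. With probability at least $K^{-L}$, every long step chooses such a set. Assume this as well. Then $Y$ contains at most $s/K^L\le K$ terms when $j=L$. We now exclude each cause of abortion.

In (b), property (2) gives $D_i=T\setminus y$ for a term $T\subseteq X$. As $y\supseteq\mathrm{core}(X)$ and $T$ is not loose, $|D_i|\le W$. Thus $|H|\le KW$.

In (c), let $T\subseteq X\setminus H$ be a term. Again $|T\setminus y|\le W$, so some patch $R$ contains $T\setminus y$. Then $T\subseteq(Y\cap y)\cup R'$, and the search succeeds. By (2), the element added to $H$ belongs to a term that lay in $Y\setminus H$ before the addition. Each addition therefore reduces the number of terms inside $Y\setminus H$, and so $|H|\le K$.

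Finally, by (2), both kinds of step put into the core a nonempty set that is disjoint from $y$, and hence from the old core. The core always lies in a term that survived step 1 and was not loose at its end. So the core can grow at most $W$ times, and the algorithm returns by round $W+1$. $\square$

**Proof of Theorem 4.1.** Call a hypothesis *simple* if it is constant on an intersection of $O(1)$ halfspaces and constant on the complement. Given a distribution $\mathcal P$ on $S$, we find a simple hypothesis of $\mathcal P$-error at most $\frac12-\gamma$, where $\gamma=n^{-O(1)}$ does not depend on $m$.

Apply Lemma 4.2, and write $\mathcal Q=\mathcal P|Q$. If $\mathcal Q(f=1)\le1/3$, predict $0$ on $Q$ and the better constant elsewhere. The error is at most $\frac12-\mathcal P(Q)/6$.

Otherwise, call a term *rare* if it is satisfied with $\mathcal Q$-probability below $\frac1{6s}$. The points that satisfy a rare term have mass at most $1/6$. The points $x$ for which $(x)$ is not typical have mass at most $1/12$. So some positive $x\in S$ is of neither kind.

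Suppose Algorithm 1 returns a set $A$ on this $x$. Then $A$ lies in a term satisfied by $x$, and no negative $y\supseteq A$ extends the final sequence to a typical one. Therefore
$$\mathcal Q(y\supseteq A,\ f(y)=1)\ge\frac1{6s},\qquad \mathcal Q(y\supseteq A,\ f(y)=0)\le\frac1{12s}.$$
Predict $1$ on $Q\cap\{y:y\supseteq A\}$ and the better constant elsewhere. This is a simple hypothesis, of error at most $\frac12-\frac{\mathcal P(Q)}{24s}$. To find one at least as good, run Algorithm 1 polynomially many times from every admissible $x$ and keep the best result. By Claim 2, the failure probability can be made exponentially small in $m+n$.

Boosting by majority [10] makes $O(\gamma^{-2}\log m)$ calls to such a procedure and returns a majority vote that is correct on all of $S$. There are $2^{O(n^2)}$ halfspaces on the cube, so this vote belongs to a fixed class $\mathcal G$ with $\log|\mathcal G|\le\mathrm{poly}(n)\log m$. The probability that $\mathcal G$ contains a consistent hypothesis of error at least $\epsilon$ is at most $|\mathcal G|e^{-\epsilon m}$. This is below $1/8$ for $m\ge\mathrm{poly}(n,1/\epsilon)$. All queries are local by Claim 1. $\square$

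## 5 A Matching Lower Bound

Call a DNF on $n$ variables *narrow* if it has at most $n^2$ terms, each with at most $\log n$ literals. Negations are allowed. Write $\lambda=\log^2n/\log\log n$, so that $2^{O(\lambda)}=n^{O(\log n/\log\log n)}$.

**Theorem 5.1.** *Let $L\ge1$ be an integer, $c>L$ and $0<\delta<\theta_L$. Suppose $\mathrm{MDNF}_c$ is learnable with $(\theta_L-\delta)n$-local queries. Then narrow DNFs are learnable with unrestricted queries in time $2^{O(\lambda)}$, under every distribution, to error $1/n$ with probability $0.7$.*

**Idea.** We encode each input of a narrow DNF $F$ as a set of density $p$. The ideal monotone target is $0$ exactly on the subsets of encoded negative inputs. On sets of constant density, we show that this target agrees with a small monotone DNF and can be evaluated with a few queries to $F$.

That DNF is still too large relative to its number of variables, so we repeat the encoding in many blocks. A local query has density above $p^{L+1}$, so many of its blocks fit inside at most $L$ encodings. One such block, together with $L$ further blocks to rule out these candidates, determines the label. Choosing the $L$ further blocks accounts for the exponent $L$ in the size.

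### 5.1 A code that repairs erasures

**Lemma 5.2.** *For some $r=O(\log n/\log\log n)$, one can construct in time $2^{O(\lambda)}$ a set $\Omega\supseteq[n]$ and nonempty multisets $\mathcal R_i$ of tuples from $\Omega^r$, for $i\in\Omega$, with the following properties. Call $y\in\{0,1\}^\Omega$ a* codeword *if it satisfies all the* repair equations
$$y_i=y_{j_1}\oplus\dots\oplus y_{j_r},\qquad i\in\Omega,\ (j_1,\dots,j_r)\in\mathcal R_i.$$

1. *Every $x\in\{0,1\}^n$ extends to a codeword $\mathrm{Enc}(x)$, computable in time $2^{O(\lambda)}$.*
2. *If $G\subseteq\Omega$ has density at least $15/16$, then at least a $4^{-r}$ fraction of each $\mathcal R_i$ lies in $G^r$.*

**Proof.** Let $d=\lceil2\log n/\log\log n\rceil$, $k=d\lceil\sqrt{\log n}\rceil$ and $r=2(d+1)$. Since $\binom kd\ge(k/d)^d\ge n$, there are distinct $d$-subsets $S_1,\dots,S_n$ of $[k]$. Let $\mathbb F$ be a field of characteristic two with $4(d+1)<|\mathbb F|\le8(d+1)$. Fix an $\mathbb F_2$-linear map $\pi:\mathbb F\to\mathbb F_2$ with $\pi(1)=1$. Put $\Omega=\mathbb F^k\times\mathbb F$, identify $i\in[n]$ with $(\mathbf 1_{S_i},1)$, and define
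$$g_x(a)=\sum_{i=1}^nx_i\prod_{j\in S_i}a_j,\qquad \mathrm{Enc}(x)_{(a,\alpha)}=\pi(\alpha g_x(a)).$$
This word extends $x$.

To generate a member of $\mathcal R_{(a,\alpha)}$, choose uniformly $b\in\mathbb F^k$, distinct nonzero $z_0,\dots,z_d\in\mathbb F$, and $\mu_0,\dots,\mu_d\in\mathbb F$. Let $c_j$ be the interpolation coefficients, so that $g(0)=\sum_jc_jg(z_j)$ for every univariate $g$ of degree at most $d$. The tuple consists of
$$(a+z_jb,\ \mu_j)\quad\text{and}\quad(a+z_jb,\ \mu_j+\alpha c_j),\qquad 0\le j\le d.$$
By interpolation along the line, $\mathrm{Enc}(x)$ satisfies the resulting equation. All these objects have size $|\mathbb F|^{O(k)}=2^{O(\log^{3/2}n)}$. This proves part 1.

For part 2, call $a'\in\mathbb F^k$ *damaged* if more than a quarter of $\{a'\}\times\mathbb F$ is outside $G$. At most a quarter of the points are damaged. For $z\ne0$ the point $a+zb$ is uniform. So with probability at least $1/2$, at most half of the nonzero $z$ give damaged points. In that case each successive $z_j$ gives an undamaged point with conditional probability at least $\frac12-\frac d{|\mathbb F|-1}\ge\frac14$. At an undamaged point, both entries of the pair lie in $G$ with probability at least $1/2$. Altogether the probability is at least $\frac12\,8^{-(d+1)}\ge4^{-r}$. $\square$

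By part 2, distinct codewords agree on less than a $15/16$ fraction of $\Omega$. We will not need every codeword to have the form $\mathrm{Enc}(x)$.

### 5.2 A monotone encoding

Let $\eta=\delta/4$. Choose a rational $p\in(0,1)$, close to the maximizer in the definition of $\theta_L$, such that
$$p-(\theta_L-\delta)\ge p^{L+1}+2\eta.\tag{3}$$
Choose an integer $\ell$ with $p^\ell\le\eta/2$. Then choose an integer $t>\ell$ with
$$(L+1)^2(15/16)^t<\eta,\qquad(15/16)^{t-\ell}<\frac{\eta}{4t^\ell}.\tag{4}$$
Let $\Phi$ be a finite multiset of functions $\{0,1\}^t\to\{0,1\}$ such that the $2^t$ values of a uniform $\phi\in\Phi$ are independent bits of mean $p$. None of these choices depends on $n$.

Our variables are $V=\Omega^t\times\Phi$. For a codeword $y$, put
$$E(y)=\{(I,\phi)\in V:\phi(y_I)=1\},$$
where $y_I\in\{0,1\}^t$ lists the bits of $y$ indexed by $I$. Say that $y$ *explains* $Z\subseteq V$ if $Z\subseteq E(y)$.

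**Lemma 5.3.** *Each $E(y)$ has density $p$ and is explained only by $y$. A set of density at least $p^{L+1}+\eta$ is explained by at most $L$ codewords.*

**Proof.** The density is $p$ by the choice of $\Phi$. If $y'\neq y$, some $(I,\phi)$ has $\phi(y_I)=1$ and $\phi(y'_I)=0$. Now take $L+1$ distinct codewords. By (4), their restrictions to a uniform $I$ fail to be distinct with probability less than $\eta$. When they are distinct, $\phi$ accepts all of them with probability $p^{L+1}$. So the intersection of their encodings has density less than $p^{L+1}+\eta$. $\square$

Given a narrow DNF $F$, call a codeword $y$ *negative* if $F(y|_{[n]})=0$. Define a monotone function on the subsets of $V$ by
$$F^\star(Z)=0\iff\text{some negative codeword explains }Z.$$
By Lemma 5.3, $F^\star(E(\mathrm{Enc}(x)))=F(x)$. The next lemma is the main step of the reduction.

**Lemma 5.4.** *Let $F$ be narrow.*

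1. *Given $Z$ of density at least $\eta$, one can compute $F^\star(Z)$ in time $2^{O(\lambda)}$ using membership queries to $F$.*
2. *There is a monotone DNF $F'\le F^\star$ that equals $F^\star$ on all sets of density at least $\eta$. It has $2^{O(\lambda)}$ terms, each of size $O(\lambda)$.*

**Proof.** Fix $Z$ of density at least $\eta$. A *window* is a set $\mathcal W\subseteq\Omega^t$, and we write $Z_{\mathcal W}=Z\cap(\mathcal W\times\Phi)$. We show that once $\ell$ bits of an explaining codeword are given, small windows determine all of its bits.

*Choosing the $\ell$ bits.* For $I\in\Omega^t$ let
$$\mathcal L(I)=\{u\in\{0,1\}^t:\phi(u)=1\text{ whenever }(I,\phi)\in Z\}.$$
At most a $p^{|\mathcal L(I)|}$ fraction of the functions $\phi$ have $(I,\phi)\in Z$. Hence at least an $\eta-p^\ell\ge\eta/2$ fraction of the tuples have $|\mathcal L(I)|\le\ell$. Any $\ell$ or fewer distinct strings can be told apart using $\ell$ positions: add positions one at a time, each splitting a class of strings not yet separated.

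By averaging, there are $P\subseteq[t]$ of size $\ell$ and $U\in\Omega^P$ with the following property. Call $I$ *good* if $I_P=U$ and the strings in $\mathcal L(I)$ have distinct restrictions to $P$. Then a uniform $I$ with $I_P=U$ is good with probability at least $\kappa=\eta/(2t^\ell)$.

*Most coordinates occur in many good tuples.* For $j\in\Omega$, define a distribution $\nu_j$ as follows. Choose a uniform position $a\in[t]\setminus P$, and then a uniform $I$ with $I_P=U$ and $I_a=j$. Let
$$G=\{j\in\Omega:\nu_j(\text{good})\ge\kappa/(2t)\}.$$
For a uniform $I$ with $I_P=U$, a union bound gives
$$\Pr(I\text{ is good, and }I_a\notin G\text{ for some }a\notin P)\le\frac{t-\ell}{|\Omega|}\sum_{j\notin G}\nu_j(\text{good})\le\frac\kappa2.$$
It follows that $(|G|/|\Omega|)^{t-\ell}\ge\kappa/2$. By (4), $G$ has density at least $15/16$.

*Determining every coordinate.* For $i\in\Omega$, define a random window $\mathcal W_i=\{I^1,\dots,I^r\}$. Choose $(j_1,\dots,j_r)\in\mathcal R_i$ uniformly, and then $I^k\sim\nu_{j_k}$ independently. This distribution depends only on $P$, $U$ and $i$. By Lemma 5.2, all $r$ tuples are good with probability at least $\rho=(\kappa/(8t))^r$.

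Fix such an outcome and a string $\sigma\in\{0,1\}^P$. Suppose a codeword $y$ has $y_U=\sigma$ and explains $Z_{\mathcal W_i}$. Then $y_{I^k}$ is the unique string in $\mathcal L(I^k)$ that restricts to $\sigma$. This determines each $y_{j_k}$, and the repair equation determines $y_i$. We say that the outcome *forces* this value under $\sigma$. If one of the required strings does not exist, there is no such $y$, and we declare the forced value to be $0$.

Let $w^\sigma_i$ be a value that is forced under $\sigma$ with probability at least $\rho/2$. This defines $2^\ell$ words $w^\sigma\in\{0,1\}^\Omega$, which need not be codewords.

*Proof of part 1.* Find $P$, $U$ and $G$ by exhaustive search. For each $j\in G$ find a good tuple in the support of $\nu_j$. For each $i\in\Omega$ find a member of $\mathcal R_i$ that lies in $G^r$. Under each $\sigma$, these choices force a value for every coordinate. Every codeword that explains $Z$ is among the resulting $2^\ell$ candidates. Keep the candidates that are codewords and explain $Z$, and query $F$ on their restrictions to $[n]$.

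*Proof of part 2.* A *test* is a repair equation, a term of $F$, or a variable $(I,\phi)\in V$. A word $w$ *fails* the test if, respectively, it violates the equation, satisfies the term, or has $\phi(w_I)=0$. There are $2^{O(\lambda)}$ tests, and each reads at most $\log n$ coordinates.

Generate a window $\mathcal W$, without reference to $Z$, as follows. Choose $P$ and $U$ uniformly. For each $\sigma\in\{0,1\}^P$, choose a uniform test and include an independent copy of $\mathcal W_i$ for every coordinate $i$ that it reads. If the test is a variable $(I,\phi)$, include $I$ as well. Then
$$|\mathcal W|\le2^\ell(r\log n+1)=O(\lambda).$$

Suppose $F^\star(Z)=1$. No $w^\sigma$ is a negative codeword explaining $Z$. So each $w^\sigma$ fails some test $T_\sigma$ that is an equation, a term, or a variable belonging to $Z$. Consider the event that we choose the $P$ and $U$ found above, we choose $T_\sigma$ for every $\sigma$, and each copy of $\mathcal W_i$ drawn for $\sigma$ forces $w_i^\sigma$ under $\sigma$. Its probability is at least
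$$\rho'=2^{-O(\lambda)}(\rho/2)^{2^\ell\log n}=2^{-O(\lambda)},$$
uniformly in $Z$.

In this event $F^\star(Z_{\mathcal W})=1$. To see this, suppose a negative codeword $y$ explains $Z_{\mathcal W}$, and let $\sigma=y_U$. Then $y$ agrees with $w^\sigma$ on the coordinates read by $T_\sigma$, so it fails $T_\sigma$. A negative codeword fails no equation and no term. Thus $T_\sigma$ is a variable in $Z_{\mathcal W}\setminus E(y)$, a contradiction.

Now draw $\lceil|V|/\rho'\rceil$ independent windows. For a given $Z$, the event fails for all of them with probability at most $e^{-|V|}$. There are only $2^{|V|}$ sets $Z$. So one family of windows serves every $Z$ of density at least $\eta$ with $F^\star(Z)=1$. Let the terms of $F'$ be all sets $T\subseteq\mathcal W\times\Phi$ with $F^\star(T)=1$, where $\mathcal W$ ranges over this family. There are $2^{O(\lambda)}$ of them, each of size $O(\lambda)$. Monotonicity gives $F'\le F^\star$, and the terms $Z_{\mathcal W}$ give the required equality. $\square$

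### 5.3 The reduction

**Proof of Theorem 5.1.** Use $N=B|V|$ variables, arranged in $B$ copies of $V$, where $B$ is chosen below. A point is a tuple $Z=(Z_1,\dots,Z_B)$ of blocks $Z_b\subseteq V$. Let $\varphi(x)$ be the point whose blocks all equal $E(\mathrm{Enc}(x))$. For a list $J\in[B]^n$, define
$$f_J(Z)=\bigvee_{b\in J}\ \bigvee_{b_1,\dots,b_L\in[B]}F'(Z_b\cup Z_{b_1}\cup\dots\cup Z_{b_L}).$$
For fixed $b,b_1,\dots,b_L$, a term of $F'$ of size $w$ expands into at most $(L+1)^w$ terms. So $f_J$ is a monotone DNF with at most $B^L2^{C\lambda}$ terms, where $C$ does not depend on $F$ or $B$. Take $B=2^{\lceil C\lambda/(c-L)\rceil}$. Then $N=2^{O(\lambda)}$, and $f_J$ has at most $B^c\le N^c$ terms. Since $p\ge\eta$, we also have $f_J\circ\varphi=F$ for every $J$.

**Claim 3.** *Fix $Z$ within distance $(\theta_L-\delta)N$ of some $\varphi(x)$. For a uniform $J$, with probability at least $1-e^{-\eta n}$,*
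$$f_J(Z)=F^\star(Z_1\cup\dots\cup Z_B).$$

**Proof.** By (3), $Z$ has density at least $p^{L+1}+2\eta$. So at least an $\eta$ fraction of its blocks have density at least $p^{L+1}+\eta$. With the stated probability, $J$ contains the index $b$ of such a block.

By monotonicity, the left side never exceeds the right. Suppose the right side is $1$. By Lemma 5.3, at most $L$ negative codewords explain $Z_b$. Each of them fails to explain some block. Choose $b_1,\dots,b_L$ to include one such block for each. Then no negative codeword explains $Z_b\cup Z_{b_1}\cup\dots\cup Z_{b_L}$. This set has density at least $\eta$, so $F'$ accepts it. $\square$

Let $\mathcal A$ be the assumed learner. To learn $F$, run $\mathcal A$ in dimension $N$ with accuracy $1/n$ on the examples $(\varphi(x),F(x))$. Answer a query $Z$ by $F^\star(Z_1\cup\dots\cup Z_B)$. For a local query this union has density at least $\eta$, so Lemma 5.4 computes the answer. Stop if $\mathcal A$ makes a nonlocal query or exceeds its time bound. If it returns $\hat h$, output $\hat h\circ\varphi$. The total time is $2^{O(\lambda)}$.

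This simulation does not use $J$. Draw $J$ uniformly and independently, and apply Claim 3 to each of the $2^{O(\lambda)}$ answered queries. With probability $1-o(1)$, the simulation coincides with a true run of $\mathcal A$ on the target $f_J$. For every $J$, a true run succeeds with probability at least $3/4$. Hence $\hat h\circ\varphi$ has error below $1/n$ with probability at least $3/4-o(1)$. $\square$

We now remove the queries to $F$, by the signature argument of Angluin and Kharitonov [5].

**Corollary 5.5.** *Under Assumptions J and S, if $c>L\ge1$ and $0<\delta<\theta_L$, then $\mathrm{MDNF}_c$ is not learnable with $(\theta_L-\delta)n$-local queries. Consequently, for every non-integer $c>0$,*
$$\inf\{\alpha\ge0:\mathrm{MDNF}_c\text{ is learnable with }\alpha n\text{-local queries}\}=\theta_{\lfloor c\rfloor}.$$

**Proof.** Suppose such a learner exists, and let $g$ be an unknown function of at most $\log n$ variables. Generate signature keys. Take a fan-in two circuit that verifies signatures under the public key, and regard its $n'=\mathrm{poly}(n)$ wires as variables. These include the $n$ message wires.

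Let $F$ accept an assignment if some gate is violated, or the output wire is $0$, or $g$ accepts the message. This is a DNF with at most $4n'+1+n$ terms of width at most $\max(3,\log n)$, so it is narrow. Let $\psi(x)$ be the wire values on input $x$ and its signature. Then $F\circ\psi=g$.

Run the learner of Theorem 5.1 on the examples $(\psi(x),g(x))$. If a query violates a gate or has output wire $0$, answer $1$. Otherwise, if its message occurs in the sample, answer with that example's label. Any other query contains a forgery, and we stop.

The run takes time $n^{o(\log n)}$. If we stopped with probability above $1/100$, then fixing the best sample and coins would give a circuit violating Assumption S. So composing the returned hypothesis with $\psi$ learns $g$ to error $1/n$ with probability at least $0.69$. This contradicts Assumption J. The last assertion follows from the first together with Theorem 4.1. $\square$

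**Corollary 5.6.** *Under Assumptions J and S, for every $\delta>0$, neither poly-sized monotone DNFs nor poly-sized Horn CNFs are learnable with $(1-\delta)n$-local queries. Unconditionally, if $q(n)/n\to1$, then every $\mathrm{MDNF}_c$ is learnable with $q(n)$-local queries.*

**Proof.** We have $\theta_L<1$ and $\theta_L\to1$. Apply Corollary 5.5 and Theorem 4.1, and note that the negation of a monotone DNF is a Horn CNF of the same size. $\square$

## 6 Conclusion and Future Work

For monotone DNFs, and under Assumptions J and S, hardness extends from the radius $n^{0.99}$ considered in [7] to $0.99n$. For each non-integer size exponent, we have located the constant at which it stops. Both bounds are governed by the same quantity, the distance from an example to its intersection with $L$ others.

Two questions remain. The first concerns integer $c$, for which we only place the threshold between $\theta_{c-1}$ and $\theta_c$. The second is whether Assumption J can be weakened to superpolynomial hardness of juntas. The largest loss in our reduction comes from Lemma 5.2, where repairing one bit reads about $\log n/\log\log n$ others.
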